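# Short Elementary Proofs for the Asymptotic Integrality Gap of the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barta, Mastrolilli, Vercesi and Villa proved that every *fractional negligible* vertex of the subtour elimination polytope has integrality gap at most $4/3$. Their argument passes through a limit theorem, several auxiliary notions of gap, and the Edmonds–Johnson theorem on $T$-joins. We give a self-contained proof that uses none of these. It consists of one exchange along a path, based on an idea of Sebő, one perturbation of a worst-case cost, and one chain of inequalities. We also give an independent short proof of their limit theorem, which holds for every fractional vertex, and obtain an explicit rate of convergence.

**Keywords:** Traveling Salesman Problem, Integrality Gap, Chinese Postman Problem, $T$-joins

## 1 Introduction

Let $K_n=(V_n,E_n)$ be a complete graph. A cost $c\in\mathbb R^{E_n}$ is *metric* if it is non-negative and obeys the triangle inequality; zero costs are allowed. The *Traveling Salesman Problem* asks for the least cost $\mathrm{TSP}(c)$ of a Hamiltonian cycle. Its standard relaxation minimizes $cx$ over the *subtour elimination polytope*

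$$P^n_{\mathrm{SEP}}=\{x\in[0,1]^{E_n} : x(\delta(v))=2\ \ \forall v\in V_n,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V_n\},$$

where $\delta(S)$ is the set of edges leaving $S$. Following [2, 3], the integrality gap of a vertex $x$ of this polytope is

$$\mathrm{Gap}^+(x):=\max\left\{\frac{\mathrm{TSP}(c)}{cx} : c\ne0\text{ metric}\right\}.$$

Wolsey [4] bounded this quantity by $3/2$, and Karlin, Klein and Oveis Gharan [5] improved the bound slightly. The *$4/3$-conjecture* [6] asserts that it never exceeds $4/3$. This is known for several classes of vertices (see, e.g., [3, 7, 8]).

Barta, Mastrolilli, Vercesi and Villa [1] study the sequence $x_0,x_1,\dots$ obtained from a fractional vertex $x$ by lengthening its paths of 1-edges. They determine the limit of $\mathrm{Gap}^+(x_k)$ [1, Theorem 3.3]. From this they derive their main application, the $4/3$ bound for *fractional negligible* vertices [1, Theorem 4.9]. These are the vertices for which asymptotically worst costs can be chosen to vanish on the fractional edges.

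### Our contribution

We reprove both theorems in full, independently of each other. The only outside tools are Euler's theorem, the handshaking lemma, and the existence of maxima on compact sets.

**The $4/3$ bound for fractional negligible vertices (Theorem 4.4).** The proof in [1] builds a limit graph and a contraction of it, compares four auxiliary gaps, and then invokes the polyhedral theorem of Edmonds and Johnson [9]. We avoid the first two steps by applying a postman bound directly to the support of $x_k$. We avoid the third by proving that bound from first principles in two short lemmas.

**The limit theorem (Theorem 3.2).** For every fractional vertex $x$ and every $k\ge1$, we show that $\mathrm{Gap}^+(x_k)$ lies between $\frac{k}{k+1}$ times the limit and the limit itself. The argument needs no monotonicity, no normal form for worst costs, and no classification of minimal walks.

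The postman bound, Lemma 4.3, is classical. It follows from [9]; see also Bermond, Jackson and Jaeger [10] and, for cubic graphs, Naddef and Pulleyblank [11]. Boyd and Carr [7] used it for half-integer triangle vertices.

The closest earlier argument is Sebő's proof of Seymour's theorem on $T$-joins [12] (see also [13]). Lemma 4.2 is a weighted form of his key step, and its idea is his. Sebő goes on to contract a star in a bipartite graph, verify that the join stays minimum, and build a packing of cuts. Weighted statements then follow by approximation and subdivision. We replace this second stage by a single perturbation. Looking for a constraint that is tight for all optima of an extremal cost is also the pattern of Lovász's proof of the matching polytope theorem [14].

The cost constructions in Section 3 are those of [1], and only the estimate differs. A similar subdivision of required edges, with an additive error, is used for the Rural Postman Problem in [15].

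### Outline

Section 2 fixes the notation. Section 3 proves the limit theorem. Section 4 proves the $4/3$ bound and can be read directly after Section 2. Section 5 concludes.

## 2 Background material

Graphs have *nodes*, and polytopes have *vertices*. For a set of edges $F$ we write $c(F)=\sum_{e\in F}c(e)$.

### 2.1 Preliminaries on the Traveling Salesman Problem

A *walk* always means a closed walk visiting every node. By Euler's theorem, edge multiplicities come from a walk exactly when they form a connected spanning multigraph with all degrees even. If $c$ is metric, shortcutting shows that every walk costs at least $\mathrm{TSP}(c)$.

The *support graph* of $x\in P^n_{\mathrm{SEP}}$ has edge set $E_x=\{e:x_e>0\}$ and weights $x_e$. We identify it with $x$. It is connected and bridgeless, because each cut has weight at least $2$ and each edge has weight at most $1$.

An edge of $E_x$ is a *1-edge* if $x_e=1$, and is *fractional* otherwise. An integral vertex is a Hamiltonian cycle and has gap $1$, so from now on $x$ is a fractional vertex. Its 1-edges then form node-disjoint maximal paths, the *1-paths*, whose internal nodes have degree two in the support graph.

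**Definition 2.1** (from [1])**.** For $k\ge0$, let $x_k$ be the weighted graph obtained from $x$ by replacing every 1-path with a 1-path having $k$ internal nodes. Put $\hat x:=x_0$.

The quantity $\mathrm{Gap}^+(x_k)$ is defined by the same formula as before, with $c$ ranging over the metric costs on the nodes of $x_k$.

### 2.2 Preliminaries on the Chinese Postman Problem

Let $G=(V,E)$ be a multigraph. A loop adds two to the degree of its node and lies in no cut. For $F\subseteq E$, let $\mathrm{odd}(F)$ be the set of nodes of odd degree in $(V,F)$. Then
$$\mathrm{odd}(F\triangle F')=\mathrm{odd}(F)\triangle\mathrm{odd}(F').$$
If $\mathrm{odd}(F)$ consists of two nodes, the handshaking lemma puts them in the same component of $(V,F)$, so $F$ contains a path between them.

A *join* of $G$ is a set $J\subseteq E$ with $\mathrm{odd}(J)=\mathrm{odd}(E)$, that is, a $T$-join for $T=\mathrm{odd}(E)$. The set $E$ itself is a join. For a cost $c\ge0$, let $\tau(c)$ be the least cost of a join. If $G$ is connected, doubling the edges of a cheapest join gives a walk of cost $c(E)+\tau(c)$.

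## 3 The asymptotic gap

**Definition 3.1** (from [1])**.** Let $\mathcal P$ be the set of 1-edges of $\hat x$. For a cost $\hat c\ge0$ on the edges of $\hat x$, let $\mathrm{TSP}_{\mathcal P}(\hat c)$ be the least cost of a walk on $\hat x$ that uses every edge of $\mathcal P$. Put

$$\widehat{\mathrm{Gap}}(\hat x):=\max\left\{\frac{\mathrm{TSP}_{\mathcal P}(\hat c)}{\hat c\hat x}:\hat c\ge0,\ \hat c\ne0\right\}.$$

**Theorem 3.2.** *Let $x$ be a fractional vertex of $P^n_{\mathrm{SEP}}$. Then $\mathrm{Gap}^+(x)\le\widehat{\mathrm{Gap}}(\hat x)$, and for every $k\ge1$,*

$$\frac{k}{k+1}\,\widehat{\mathrm{Gap}}(\hat x)\ \le\ \mathrm{Gap}^+(x_k)\ \le\ \widehat{\mathrm{Gap}}(\hat x).$$

*In particular, $\lim_{k\to\infty}\mathrm{Gap}^+(x_k)=\widehat{\mathrm{Gap}}(\hat x)$.*

*Proof. Upper bounds.* Let $y$ be $x$ or $x_k$, and let $c$ be a metric cost on its nodes. Define $\hat c$ by summing $c$ along each 1-path and keeping it on the fractional edges, so that $\hat c\hat x=cy$. A walk on $\hat x$ using all of $\mathcal P$ expands to a walk on $y$ of equal cost. Hence
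$$\mathrm{TSP}(c)\le\mathrm{TSP}_{\mathcal P}(\hat c)\le\widehat{\mathrm{Gap}}(\hat x)\,cy.$$

*Lower bound.* Given $\hat c\ge0$, split the cost of each $e\in\mathcal P$ equally among the $k+1$ edges of its 1-path in $x_k$, and keep the other costs. Let $d$ be the resulting shortest-path metric, so that $dx_k\le\hat c\hat x$. An optimal Hamiltonian cycle for $d$ expands to a walk $W$ on $x_k$ of cost $\mathrm{TSP}(d)$.

Consider the 1-path that replaces $e$. The multiplicities of its edges in $W$ all have the same parity, since $W$ has even degree at the internal nodes. At most one of them is zero, since two unused edges would cut off the nodes between them. Let $m_e$ be the least positive one. Then $W$ pays at least $\frac{k}{k+1}m_e\hat c(e)$ on this path.

Now replace each 1-path in $W$ by $m_e$ copies of the corresponding edge $e$. All degrees stay even, the multigraph stays connected, and every edge of $\mathcal P$ is used. Therefore

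$$\frac{k}{k+1}\,\mathrm{TSP}_{\mathcal P}(\hat c)\le\mathrm{TSP}(d)\le\mathrm{Gap}^+(x_k)\,\hat c\hat x.\qquad\square$$

## 4 Fractional negligibility

**Definition 4.1** (from [1])**.** The vertex $x$ is *fractional negligible* if there are metric costs $c_k$ on the nodes of $x_k$, and numbers $\varepsilon_k\to0$, such that for every $k$:

1. $c_kx_k=1$;
2. $c_k$ is constant along each 1-path;
3. $\mathrm{TSP}(c_k)\ge\mathrm{Gap}^+(x_k)-\varepsilon_k$;
4. $c_k$ vanishes on the fractional edges.

### 4.1 The postman bound

The first lemma finds a node that is a leaf of all cheapest joins at once. Informally, it is the node where the postman stops if he starts at an odd node and need not return.

**Lemma 4.2** (after Sebő [12])**.** *Let $G=(V,E)$ be a multigraph with $\mathrm{odd}(E)\ne\emptyset$, and let $c$ be strictly positive. Then there is a node $b\in\mathrm{odd}(E)$ such that every cheapest join has exactly one edge in $\delta(b)$.*

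*Proof.* Fix $r\in\mathrm{odd}(E)$ and put $U=\mathrm{odd}(E)\setminus\{r\}$. Consider all pairs $(v,K)$ with $v\in V$, $K\subseteq E$ and $\mathrm{odd}(K)=U\triangle\{v\}$. One such pair is $(r,E)$. Call a pair *best* if it minimizes $c(K)$ among all pairs. Then

$$\text{in a best pair }(v,K),\text{ no edge of }K\text{ is incident to }v.\tag{1}$$

Indeed, deleting an edge $vw$ from $K$ would give the cheaper pair $(w,K\setminus\{vw\})$.

Fix a best pair $(b,K)$. By (1), $b\notin\mathrm{odd}(K)=U\triangle\{b\}$, so $b\in U$.

Let $J$ be any cheapest join. Since $\mathrm{odd}(J\triangle K)=\{r,b\}$, the set $J\triangle K$ contains an $r$–$b$ path $P$. Then $K\triangle P$ is a join and $(b,J\triangle P)$ is a pair. Each edge of $P$ lies in exactly one of $J$ and $K$, so

$$c(J\triangle P)+c(K\triangle P)=c(J)+c(K).$$

As $c(K\triangle P)\ge c(J)$, we get $c(J\triangle P)\le c(K)$. Thus $(b,J\triangle P)$ is also best. By (1), $J$ and $P$ have the same edges at $b$, and $P$ has exactly one. $\square$

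Lowering the costs around this node saves once on the join, but at least three times on the whole graph. This is where the constant comes from.

**Lemma 4.3.** *In a bridgeless multigraph $G=(V,E)$, every cost $c\ge0$ satisfies $\tau(c)\le\frac13c(E)$.*

*Proof.* We use induction on $|E|$. If $\mathrm{odd}(E)=\emptyset$, the empty set is a join, so assume otherwise. The function $\tau$ is a minimum of finitely many linear functions. Hence it attains a maximum $\rho$ on the simplex $\{c\ge0: c(E)=1\}$, say at $c$. By scaling, $\tau(c')\le\rho\,c'(E)$ for all $c'\ge0$. It remains to show that $\rho\le1/3$.

Suppose first that $c(e)=0$ for some edge $e$. Contracting $e$ (deleting it, if it is a loop) leaves a bridgeless multigraph, which by induction has a join $J$ of cost at most $1/3$. In $G$, the set $\mathrm{odd}(J)\triangle\mathrm{odd}(E)$ has even size and contains only ends of $e$. So $J$ or $J\cup\{e\}$ is a join of $G$, and $\rho\le1/3$.

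Otherwise, take $b$ from Lemma 4.2. The number $|\delta(b)|$ is odd, and it is not $1$ because $G$ has no bridge. So $|\delta(b)|\ge3$. Obtain $c'$ from $c$ by subtracting $\varepsilon>0$ on each edge of $\delta(b)$. For small $\varepsilon$, we have $c'\ge0$, and every cheapest join for $c'$ is also cheapest for $c$, since there are finitely many joins. Such a join has exactly one edge in $\delta(b)$. Thus

$$\rho-\varepsilon=\tau(c')\le\rho\,c'(E)\le\rho\,(1-3\varepsilon),$$

which gives $\rho\le1/3$. $\square$

### 4.2 The integrality gap

**Theorem 4.4.** *Every fractional negligible vertex $x$ of $P^n_{\mathrm{SEP}}$ satisfies $\mathrm{Gap}^+(x)\le4/3$.*

*Proof.* For all large $k$, the graph $x_k$ arises from $x$ by subdividing 1-edges. Any metric cost on the nodes of $x$ extends to $x_k$ by placing the new nodes of each subdivided edge $ab$ at the same point as $a$. This preserves the cost of the fractional solution. It does not lower the optimal tour cost, because the new nodes can be shortcut. Hence $\mathrm{Gap}^+(x)\le\mathrm{Gap}^+(x_k)$, as first observed in [3].

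The graph $x_k$ is a subdivision of $x$, so it is connected and bridgeless. By Lemma 4.3 it has a walk of $c_k$-cost at most $\frac43c_k(E_{x_k})$. Since $c_k$ vanishes on the fractional edges, $c_k(E_{x_k})=c_kx_k=1$. Therefore

$$\mathrm{Gap}^+(x)\le\mathrm{Gap}^+(x_k)\le\mathrm{TSP}(c_k)+\varepsilon_k\le\frac43+\varepsilon_k .$$

Let $k\to\infty$. $\square$

In particular, the $4/3$-conjecture holds for every metric instance whose relaxation has a fractional negligible optimal vertex.

**Remark 4.5.** The proof does not use condition 2 of Definition 4.1. Condition 4 can be weakened to $c_k(F)\to0$, where $F$ is the set of fractional edges, because $c_k(E_{x_k})\le c_kx_k+c_k(F)$.

## 5 Conclusion

The $4/3$ bound for fractional negligible vertices needs neither limit objects nor a description of the $T$-join polyhedron. It follows from the existence of a common leaf of all cheapest joins, together with the fact that an odd node of a bridgeless graph has at least three edges leaving it. The limit theorem is a separate statement and follows from a direct two-sided estimate.

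We do not address Question 1 of [1], which asks whether the vertices of largest gap for each $n$ must be fractional negligible.
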